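# Full-Gradient Successor Feature Learning with Ties: An Exact Convergence Criterion and Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-Gradient Successor Feature Representations Q-Learning (FG-SFRQL) descends a Bellman objective that jumps whenever a greedy choice changes. Shrirao, Priyadarshi and Diddigi proved convergence to stationary points under three hypotheses: bounded iterates, a condition on the critical values, and a limit set without ties. We replace the last hypothesis by an exact criterion. On bounded runs, the objective converges if and only if its upward jumps tend to zero, and then every limit point is stationary. No critical-value condition is needed for networks with smooth or ReLU activations. We also bound the long-run stationarity error of every bounded run by a power of its limiting jump, and prove that affine approximators are always stable. When the optimal successor features are realizable, we give conditions on the problem and the step sizes under which the iterates converge almost surely to the global optimum, with none of the three hypotheses. Finally, a two-parameter example shows that the tie hypothesis cannot simply be deleted.

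## I. Introduction

An agent that faces several rewards in one environment should not have to learn each task from the beginning. Successor Features (SFs) [2]–[4] let it evaluate a stored policy under any reward, and Generalized Policy Improvement (GPI) combines these evaluations into a new policy. The quality of the transfer depends on whether the SFs are learned correctly.

Shrirao, Priyadarshi and Diddigi [1] proposed FG-SFRQL, which learns SFs by following the full gradient of a squared Bellman residual. Their Theorem 1 assumes that the iterates are bounded and shows that the limit set $L$ is internally chain transitive for a differential inclusion. It concludes that the objective converges and that $L$ is stationary under two further hypotheses: the critical values contain no interval, and no greedy choice is tied at any point of $L$.

Ties are not exceptional. Suppose that two tasks share a library and that, at some state, every action ends the episode. All policies have the same SFs at that state, so every exact solution is a tie point. The stationarity statement of [1] then applies to no run that finds the exact SFs.

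This paper makes three contributions.

1. **A theorem with no hypothesis on ties (Theorem 1).** We bound the stationarity error of every bounded run and characterize the runs on which the objective converges. The result contains Theorem 1(ii) of [1] and covers ReLU networks. For affine approximators we also prove boundedness.
2. **Global optimality (Theorem 2).** With realizable SFs, the iterates converge almost surely to the optimal SFs from every initial point. On finite-horizon problems this holds with the step sizes of [1] and suitable sampling, or with a constant step and any full-support sampling. On arbitrary finite problems it holds for shared linear features and a constant step, if the libraries are nested or the prior update is occasionally skipped.
3. **A counterexample (Theorem 3).** With ties, FG-SFRQL can almost surely have no stationary limit point.

## II. Related Work

### A. Successor Features and Transfer Learning

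SFs and GPI are due to Barreto et al. [3], who built on Dayan [2]. We use the formulation of Reinke and Alameda-Pineda [4]. The guarantees of [4] and of Zhang et al. [5] concern semi-gradient updates. The closest work to ours is [1], from which we take the algorithm, the objective and the treatment of the sampling noise.

### B. Gradient-Based Optimization and Stability in RL

Residual gradients originate with Baird [6], and Avrachenkov et al. [7] analyzed them for deep Q-learning. Lee and Yang [8] showed that the tabular control residual has a unique stationary point. These objectives are continuous, whereas the SF objective is not. Gopalan and Thoppe [9] studied oscillation caused by greedy choices in semi-gradient methods.

Our stability proof rests on the boundedness of products of projections onto finitely many hyperplanes, discovered by Aharoni, Duchet and Wajnryb [10] and extended by Meshulam [11]. Near the optimum, our constant-step analysis is that of the randomized Kaczmarz method [13]. Passing from a finite improving path to almost-sure absorption is a standard device; see, e.g., Young [14]. Our contribution there is the construction of the path in the presence of GPI.

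### C. Convergence Analysis of Nonsmooth Gradient Methods

For locally Lipschitz objectives, convergence follows from a chain rule and a Sard property [15]–[17]. The Sard property for continuous selections of smooth functions was studied in [18]. Lai and Song [19] and Chzhen and Schechtman [20] obtain quantitative estimates from stratifications. All of these results require continuity. Borkar [21] studies the limiting differential equation for a discontinuity across a manifold. Our Lemma 1 is a descent inequality for any finite number of pieces that tolerates jumps and needs no geometric information about the ties.

## III. Background

### A. Successor Feature Representations

Let $\mathcal S$ be a finite set of non-terminal states, $\mathcal A$ a finite action set and $\Phi$ a finite feature set. A *pivot* is a pair $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. It leads to a possibly terminal state $s'\sim P(\cdot\mid x)$ and emits $\phi(x,s')\in\Phi$.

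Functions of the state are set to zero at terminal states, and $(Pf)(x)=\mathbb E[f(s')\mid x]$. For a function $F$ on $\mathcal X$ and a policy $b:\mathcal S\to\mathcal A$, we write $F(\cdot,b)$ for $s\mapsto F(s,b(s))$. Let $\mathbf e_\phi$ be the unit vectors of $\mathbb R^\Phi$ and put $\bar\phi(x)=\mathbb E[\mathbf e_{\phi(x,s')}\mid x]$. For $\gamma\in[0,1)$, the SF of a policy $\pi$ is the solution of
$$\xi^\pi=\bar\phi+\gamma P\xi^\pi(\cdot,\pi).$$
Its values are nonnegative vectors of norm at most $1/(1-\gamma)$.

### B. Generalized Policy Improvement

Task $i\in\{1,\dots,m\}$ has a known reward $\mathcal R_i\in\mathbb R^\Phi$, under which $\pi$ has action values $\langle\xi^\pi,\mathcal R_i\rangle$. GPI maximizes these values over actions and over a library of policies.

Positive rescaling of a reward does not affect the algorithm, so we take $\|\mathcal R_i\|\le1$. Let $Q_i^*$ and $V_i^*$ be the optimal values. A policy is *optimal* for task $i$ if it is greedy for $Q_i^*$ at every state. The gap $\Delta$ is the smallest positive value of $V_i^*(s)-Q_i^*(s,a)$, with $\Delta=1$ if there is none.

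## IV. Algorithmic Setup and Notation

Block $j$ is an approximator $\xi_j(x;\theta^{(j)})\in\mathbb R^\Phi$ with $\theta^{(j)}\in\mathbb R^d$. Put $\Theta=(\theta^{(1)},\dots,\theta^{(m)})$ and $Q^i_j=\langle\xi_j,\mathcal R_i\rangle$. Task $i$ has a library $\mathcal I_i\ni i$. In [1], Algorithms 2 and 3 use $\mathcal I_i=\{1,\dots,m\}$, and Algorithm 1 uses the *nested* libraries $\mathcal I_i=\{1,\dots,i\}$.

A *selection* $\sigma$ specifies, for each task and state, a prior $c_i(s)$, a GPI action $g_i(s)$ and an own action $\pi_i(s)$. It is *admissible* at $\Theta$ if
$$c_i(s)\in\arg\max_{j\in\mathcal I_i}\max_aQ^i_j(s,a),\qquad g_i(s)\in\arg\max_a\max_{j\in\mathcal I_i}Q^i_j(s,a),\qquad \pi_i(s)\in\arg\max_aQ^i_i(s,a).$$
Let $\Sigma(\Theta)$ be the set of admissible selections. At iteration $k$, any $\sigma_k\in\Sigma(\Theta_k)$ that is measurable with respect to the history $\mathcal F_k$ may be used. We fix the initial point $\Theta_0$ and write $L$ for the set of limit points of $(\Theta_k)$.

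## V. Averaged Loss and Its Jumps

Given a task $i$, a pivot $x=(s,a)$ and next states $s'_1,\dots,s'_N$, define
$$\ell_j(b)=\Big\|\frac1N\sum_{n=1}^N\big[\mathbf e_{\phi(x,s_n')}+\gamma\xi_j(s'_n,b(s'_n))\big]-\xi_j(x)\Big\|^2 .$$
With $c=c_i(s)$, the FG-SFRQL update is
$$\Theta_{k+1}=\Theta_k-\alpha_k\nabla\ell^{\sigma_k}(\Theta_k),\qquad \ell^\sigma=\ell_i(g_i)+\mathbb I\{c\ne i\}\,\ell_c(\pi_c). \tag{1}$$
The selection is held fixed when differentiating. The second term gives the *prior update*.

The exact residual is $\delta_j^b=\bar\phi+\gamma P\xi_j(\cdot,b)-\xi_j$. The *exact step* is (1) with each $\ell_j(b)$ replaced by $\|\delta_j^b(x)\|^2$. As in [1, Prop. 1], averaging over the next states gives
$$\mathbb E[\ell_j(b)\mid x]=\|\delta^b_j(x)\|^2+\frac1N\,\mathbb E\big[\|Y-\mathbb E[Y\mid x]\|^2\mid x\big], \tag{2}$$
where $Y=\mathbf e_{\phi(x,s')}+\gamma\xi_j(s',b(s'))$.

Let $E^\sigma=\mathbb E\,\ell^\sigma$ when the batch size is fixed, and let $E^\sigma$ be its limit as $N\to\infty$ when the batch size grows. The objective of [1] along the run is $E_k=E^{\sigma_k}(\Theta_k)$. Its *jumps* and its *limiting upward jump* are
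$$J_k=E^{\sigma_{k+1}}(\Theta_{k+1})-E^{\sigma_k}(\Theta_{k+1}),\qquad J=\limsup_k\max(J_k,0).$$

## VI. Assumptions

**Assumption 1 (Approximators).** For each $j$, finitely many closed sets cover $\mathbb R^d$, and on each of them $\xi_j$ agrees with a $C^2$ map defined on $\mathbb R^d$, called a *piece*.

The setting of [1] has one piece. With several pieces, a selection also names a piece for each block, and the loss is computed with that piece. Admissibility requires $\theta^{(j)}$ to lie in the corresponding closed set. For a ReLU network, the pieces are the polynomials given by the activation patterns, and (1) is backpropagation. In all cases there are finitely many selections, each is admissible on a closed set, and each $E^\sigma$ is $C^2$.

**Assumption 2 (Sampling).** Given $\mathcal F_k$, the pair $(i_k,x_k)$ has a fixed law $\nu$, and $N_k$ next states are drawn independently from $P(\cdot\mid x_k)$. The deterministic sequence $N_k$ is constant or tends to infinity.

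We put $\zeta_k=0$ if the transitions are deterministic, and $\zeta_k=1/N_k$ otherwise.

**Assumption 3 (Step sizes).** The steps are deterministic and positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. We write $t_n=\sum_{k<n}\alpha_k$.

The next assumption is not used in Theorem 1.

**Assumption 4 (Realizability).** Each map $\theta\mapsto\xi_j(\cdot\,;\theta)$ is affine and injective. There is a parameter $\Theta^*$ such that $\xi_j^*=\xi_j(\cdot\,;\theta_*^{(j)})$ equals $\xi^\pi$ for every optimal policy $\pi$ of task $j$.

Injectivity costs nothing, because directions in the kernel are never updated. Tabular approximators satisfy Assumption 4 for almost all rewards: it suffices that no $\mathcal R_j$ be orthogonal to a nonzero vector of the form $\xi^\pi(x)-\xi^{\pi'}(x)$.

For affine approximators, $Z$ denotes the largest Frobenius norm of a Jacobian $D_\theta\xi_j(x)$. The blocks have *shared features* if $\xi_j(x)=W_jz(x)$, where the matrix $W_j$ is the parameter $\theta^{(j)}$. The problem has *finite horizon* if the states have integer levels that increase strictly along every non-terminal transition. A pivot has the level of its state.

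## VII. Set-Valued Mean Field

For $u\in\mathbb R$, define
$$H(\Theta,u)=\operatorname{co}\{\nabla E^\sigma(\Theta):\sigma\in\Sigma(\Theta),\ E^\sigma(\Theta)=u\}.$$
If $0\in H(\Theta,u)$, we call $\Theta$ *stationary* with *critical value* $u$. Let $\Lambda$ be the set of stationary points. The set $H(\Theta,u)$ is contained in the mean field of [1]. At a point without ties, stationarity means that the gradient of the objective vanishes.

Approximate stationarity is measured in the manner of Goldstein [22]:
$$D_r(\Theta)=\operatorname{dist}\big(0,\ \operatorname{co}\{\nabla E^\sigma(\Theta):\sigma\in\Sigma(\Theta'),\ \|\Theta'-\Theta\|\le r\}\big).$$

## VIII. Main Results

**Theorem 1 (Convergence with ties).** *Let Assumptions 1–3 hold, and let $p$ be the number of selections used infinitely often. For each $R$, statements (i) and (ii) hold almost surely on $\{\sup_k\|\Theta_k\|\le R\}$.*

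*(i) There is a constant $C$, depending only on $R$, $p$ and the functions $E^\sigma$, such that for every $\varepsilon>0$ with $\varepsilon^2\ge J$,*
$$\limsup_{n\to\infty}\frac1{t_n}\sum_{k<n}\alpha_k\,D_{C\varepsilon}(\Theta_k)^2\le C\varepsilon^{1/p}.$$

*(ii) Suppose that the pieces are $C^\infty$ or, more generally, that the critical values at points of $L$ contain no interval. Then*
$$E_k\text{ converges}\iff J=0 .$$
*In that case $L$ is a connected subset of $\Lambda$, and $0\in H(\Theta,\lim_kE_k)$ for all $\Theta\in L$.*

*(iii) If the approximators are affine, then $\sup_k\|\Theta_k\|<\infty$ almost surely.*

Informally, upward jumps are the only obstruction to convergence. The selection may switch infinitely often, and the jumps need not be summable.

By compactness, $J=0$ whenever all selections admissible at a given point of $L$ have the same value there. This covers tie-free limit sets, so part (ii) contains Theorem 1(ii) of [1]. It also covers ReLU kinks, ties between actions with equal SFs, and ties between priors that have zero loss.

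**Theorem 2 (Global optimality).** *Let Assumptions 2 and 4 hold, with $\nu>0$ everywhere. In each of the following settings, $\Theta_k\to\Theta^*$ almost surely from every initial point, and every GPI policy $g_i$ is optimal from some finite time on.*

*(i) Assumption 3 holds, $\zeta_k\to0$, the horizon is finite, and for every level $h$,*
$$\nu(\text{level}<h)\le\tfrac18(1-\gamma)^4\Delta^2\,\nu_h,\qquad \nu_h=\min\{\nu(i,x):\text{level}(x)\ge h\}. \tag{3}$$

*(ii) The step is a constant $\alpha\in(0,(1-\gamma)/(16Z^2)]$, $\sum_k\zeta_k<\infty$, and one of the following holds:*

- *(a) the horizon is finite;*
- *(b) the features are shared and the libraries are nested;*
- *(c) the features are shared, $\langle z(x),z_0\rangle\equiv1$ for some $z_0$, ties are broken so that $(c_i(s),g_i(s))$ jointly attains the GPI maximum, and each prior update is skipped independently with a fixed probability in $(0,1)$.*

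*In (ii) with deterministic transitions, $\|\Theta_k-\Theta^*\|=O(\lambda^k)$ almost surely for a deterministic $\lambda<1$.*

Settings (i) and (ii)(a) apply to Algorithms 2 and 3 of [1] with their updates unchanged. Condition (3) holds if $\nu(i,x)\propto K^{\text{level}(x)}$ with $K$ large. Settings (b) and (c) allow every finite transition kernel and every $\gamma<1$. In (c) the libraries are arbitrary, and the skipping probability may be arbitrarily small.

The proofs use three lemmas, which are proved in Appendix A.

**Lemma 1 (Descent across jumps).** *Let $f_\sigma$ be affine functions with $\|\nabla f_\sigma\|\le G$, and let $\eta>0$. Suppose that for $0\le k<n$,*
$$y_{k+1}=y_k-\alpha_k\nabla f_{\sigma_k},\qquad f_{\sigma_{k+1}}(y_{k+1})\le f_{\sigma_k}(y_{k+1})+\eta,$$
*and that $\sigma_0,\dots,\sigma_{n-1}$ take at most $p$ values. Put $T=\sum_{k<n}\alpha_k$ and $D=\operatorname{dist}(0,\operatorname{co}\{\nabla f_{\sigma_k}:k<n\})$. Then*
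$$f_{\sigma_n}(y_n)-f_{\sigma_0}(y_0)\le-TD^2+34^{p-1}\big[(G^2T)^{1-1/p}\eta^{1/p}+\eta\big].$$

A *move* consists of a task, a pivot and, in setting (c), the decision whether to skip. Let $\Xi_k$ be the difference between $\Theta_{k+1}$ and the result of the exact step with the same move.

**Lemma 2 (Stability).** *Let the approximators be affine and let Assumption 2 hold, with or without skipping. Then*
$$\mathbb E[\|\Xi_k\|^2\mid\mathcal F_k,\text{move}]\le C\alpha_k^2\zeta_k(1+\|\Theta_k\|^2). \tag{4}$$
*If $16Z^2\alpha_k\le1$ for large $k$ and $\sum\alpha_k^2\zeta_k<\infty$, the iterates are almost surely bounded.*

For the last lemma, put $\epsilon_0=(1-\gamma)^2\Delta/18$. For a task $i$, write $\bar r=\langle\bar\phi,\mathcal R_i\rangle$, $v=Q_i^i(\cdot,g_i)$ and $\hat V(s)=\max_{j\in\mathcal I_i,a}Q^i_j(s,a)$. We call task $i$ *consistent* if
$$\hat V(s)\le(\bar r+\gamma P\hat V)(s,g_i(s))+\epsilon_0\quad\text{whenever }\hat V(s)>v(s). \tag{5}$$

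**Lemma 3 (Improving pivots).** *Let Assumption 4 hold, let $\sigma\in\Sigma(\Theta)$, and consider exact steps with $16Z^2\alpha\le1-\gamma$.*

*(a) If $b$ is optimal for task $j$ at all successors of $x$, the step of block $j$ at $x$ with target policy $b$ lowers $\|\theta^{(j)}-\theta_*^{(j)}\|^2$ by at least $3\alpha\|\delta_j^b(x)\|^2$. If $b$ is optimal everywhere, then $\max_x\|\delta^b_j(x)\|\ge\kappa\|\theta^{(j)}-\theta^{(j)}_*\|$ for a constant $\kappa>0$.*

*(b) If $g_j(s)$ or $\pi_j(s)$ is suboptimal for task $j$, then $\|\xi_l(s,a)-\xi_l^*(s,a)\|\ge\Delta/2$ for some $l$ and $a$. For $\pi_j(s)$ one can take $l=j$.*

*(c) Suppose the horizon is finite, and $h$ is the last level at which some $g_j$ or $\pi_j$ is suboptimal. Then $\|\delta_l^{g_l}(x)\|\ge(1-\gamma)\Delta/2$ for some $l$ and some $x$ of level at least $h$.*

*(d) Suppose the features are shared, and put $w_i=W_i^\top\mathcal R_i$ and $w_i^*=W_i^{*\top}\mathcal R_i$. If $g_i$ is optimal, no step of task $i$ increases $\|w_i-w_i^*\|^2$. If $g_i$ is not optimal and task $i$ is consistent, some step of task $i$ lowers it by at least $12\alpha\epsilon_0^2$.*

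### Proof of Theorem 1

**Noise and bias.** Write (1) as
$$\Theta_{k+1}=\Theta_k-\alpha_k\big(\nabla E^{\sigma_k}(\Theta_k)+M_{k+1}+B_k\big),$$
where $M_{k+1}$ is a martingale difference. On the ball of radius $R$, the sample gradients are uniformly bounded. By (2), the bias $B_k$ is zero for a fixed batch size and $O(1/N_k)$ for a growing one.

The martingale $\sum\alpha_kM_{k+1}\mathbb I\{\|\Theta_k\|\le R\}$ is bounded in $L^2$, so it converges. Hence, almost surely on the event in question,
$$\sup_{l\ge k:\ t_l-t_k\le1}\Big\|\sum_{j=k}^{l-1}\alpha_j(M_{j+1}+B_j)\Big\|\to0\qquad(k\to\infty). \tag{6}$$
We argue on one such path. In particular $\Theta_{k+1}-\Theta_k\to0$, so $L$ is connected.

**Window inequality.** Let $G\ge1$ bound the gradients and Hessians of all $E^\sigma$ on the ball. Fix $T\in(0,1]$ with $T^2\ge J$. From some index on, the supremum in (6) is at most $T^2$, the jumps are at most $2T^2$, the steps are at most $T/2$, and only $p$ selections occur.

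Take a later window $k<l$ with $t_l-t_k\le T$. Any two of its iterates are within $2GT$ of each other. Define
$$f_\sigma(y)=E^\sigma(\Theta_k)+\langle\nabla E^\sigma(\Theta_k),y\rangle,\qquad y_k=0,\qquad y_{j+1}=y_j-\alpha_j\nabla f_{\sigma_j}.$$
For $k\le j\le l$ we have $\|\Theta_j-\Theta_k-y_j\|\le3G^2T^2$. Taylor's formula then gives $|E^\sigma(\Theta_j)-f_\sigma(y_j)|\le5G^3T^2$ for every $\sigma$. So Lemma 1 applies with $\eta=12G^3T^2$, and
$$E_l-E_k\le-(t_l-t_k)D_{k,l}^2+C_0T^{1+1/p},\qquad C_0=34^pG^3, \tag{7}$$
where $D_{k,l}=\operatorname{dist}(0,\operatorname{co}\{\nabla E^{\sigma_j}(\Theta_k):k\le j<l\})$.

**Stationarity on average.** For $k\le j<l$ we have $D_{2GT}(\Theta_j)\le D_{k,l}+2G^2T$. Divide the tail of the run into windows with durations in $[T/2,T]$ and sum (7). Since $E_k$ is bounded,
$$\limsup_n\frac1{t_n}\sum_{j<n}\alpha_jD_{2GT}(\Theta_j)^2\le4C_0T^{1/p}+8G^4T^2 .$$
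Taking $T=\varepsilon$ proves (i) for $\varepsilon\le1$. For $\varepsilon>1$ it follows from $D_r\le G$.

**Levels at which the objective stalls.** We have $E_{k+1}-E_k=J_k+o(1)$, so convergence of $E_k$ implies $J=0$.

Conversely, let $J=0$, so that (7) holds for every $T\in(0,1]$. A late window of duration at most 1 splits into at most $3/T$ windows of duration at most $T$. Summing (7) and letting $T\to0$ gives
$$\limsup_{k\to\infty}\ \sup_{l\ge k:\ t_l-t_k\le1}(E_l-E_k)\le0. \tag{8}$$
Let $k^+$ be the largest $l$ with $t_l-t_k\le1$.

*Claim. If $\Theta_k\to\bar\Theta$, $E_k\to u$ and $E_{k^+}\to u$ along a subsequence, then $0\in H(\bar\Theta,u)$.*

By (8), $E_j\to u$ uniformly over $k\le j\le k^+$ along this subsequence. There are finitely many selections, each admissible on a closed set. Hence, for all small $T$:

- a selection admissible within distance $3GT$ of $\bar\Theta$ belongs to $\Sigma(\bar\Theta)$;
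- $|E^\sigma(\bar\Theta)-u|\le4G^2T$ implies $E^\sigma(\bar\Theta)=u$.

Let $l$ be maximal with $t_l-t_k\le T$. For large $k$ in the subsequence, every $\sigma_j$ with $k\le j<l$ is therefore among the selections defining $H(\bar\Theta,u)$. Passing to the limit in (7) gives $\operatorname{dist}(0,H(\bar\Theta,u))^2\le C_0T^{1/p}$. Letting $T\to0$ proves the claim.

**Convergence analysis.** Choose a large $n_0$ and put $n_{q+1}=n_q^+$. Suppose that $E_{n_q}$ does not converge, and take any $u$ strictly between its lower and upper limits. Then $E_{n_q}\le u<E_{n_{q+1}}$ for infinitely many $q$. By (8), both sides tend to $u$ along these indices. After extracting a convergent subsequence of the iterates, the claim shows that $u$ is a critical value at a point of $L$. These critical values therefore contain an interval, contrary to the hypothesis.

So $E_{n_q}$ converges, and by (8) so does $E_k$. The claim now applies to every point of $L$.

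**Critical values.** It remains to verify the hypothesis for $C^\infty$ pieces. If $0\in H(\Theta,u)$, there are a set $I$ of selections and weights $\lambda_\sigma$ of sum 1 with $\sum_I\lambda_\sigma\nabla E^\sigma(\Theta)=0$ and $E^\sigma(\Theta)=u$ on $I$. Thus $(\Theta,\lambda)$ is a critical point, with value $u$, of the $C^\infty$ function
$$(\Theta,\lambda)\mapsto\sum_{\sigma\in I}\lambda_\sigma E^\sigma(\Theta)\quad\text{on }\ \mathbb R^{md}\times\Big\{\lambda\in\mathbb R^I:\sum_\sigma\lambda_\sigma=1\Big\}.$$
By Sard's theorem, the critical values of such a function form a null set. There are finitely many sets $I$, which proves (ii). Part (iii) follows from Lemma 2. ∎

### Proof of Theorem 2

By Lemma 2, the iterates are almost surely bounded in every setting. Put $U=\|\Theta-\Theta^*\|^2$ and $\nu_{\min}=\min\nu$. Once $U_k\to0$ is proved, the optimality of the GPI policies follows from Lemma 3(b).

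**Decreasing steps.** Consider one updated block, with residual $\delta=\delta^b_j(x)$. Let $\beta$ be the same residual evaluated at $\theta_*^{(j)}$. For an optimal policy $\pi$ of task $j$,
$$\beta=\gamma P[\xi_j^*(\cdot,b)-\xi_j^*(\cdot,\pi)](x).$$
So $\|\beta\|^2\le2/(1-\gamma)^2$, and $\beta=0$ if $b$ is optimal at the successors of $x$. Since $\delta$ is affine,
$$\langle\nabla\|\delta\|^2,\theta^{(j)}-\theta_*^{(j)}\rangle=2\langle\delta,\delta-\beta\rangle\ge-\tfrac12\|\beta\|^2\ge-(1-\gamma)^{-2}.$$

Because $\zeta_k\to0$, $E^\sigma$ has no variance term. If all $g_j$ and $\pi_j$ are optimal, Lemma 3(a) gives $\langle\nabla E^\sigma,\Theta-\Theta^*\rangle\ge2\nu_{\min}\kappa^2U$. Otherwise take $h$ from Lemma 3(c). Every pivot of level at least $h$ has $\beta=0$ for both updated blocks, so (3) gives
$$\langle\nabla E^\sigma,\Theta-\Theta^*\rangle\ge\frac{\nu_h(1-\gamma)^2\Delta^2}2-\frac{2\nu(\text{level}<h)}{(1-\gamma)^2}\ge\frac{\nu_{\min}(1-\gamma)^2\Delta^2}4 .$$

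On a bounded path there is therefore a $c>0$ with
$$U_{k+1}\le(1-c\alpha_k)U_k+o(\alpha_k)+\chi_k .$$
Here $\chi_k$ collects the martingale term and the $O(\alpha_k^2)$ term, and $\sum\chi_k$ converges almost surely by the localization used for (6). The sequence $U_k+\sum_{l\ge k}\chi_l$ satisfies the same inequality without $\chi_k$. Since $\sum\alpha_k=\infty$, we get $U_k\to0$. This proves (i).

**Constant step: absorption.** Choose $r_0>0$ so that $\|\theta^{(j)}-\theta_*^{(j)}\|\le r_0$ implies $\max_x\|\xi_j(x)-\xi_j^*(x)\|\le\epsilon_0/2$. Call such a block *accurate*. By Lemma 3(b), an accurate block has an optimal $\pi_j$, and all $g_j$ are optimal when all blocks are accurate.

On $\{U_k\le r_0^2\}$, Lemma 3(a) shows that the expected value of $U$ after the exact step is at most $(1-3\alpha\nu_{\min}\kappa^2)U_k$. Young's inequality and (4) give a $c\in(0,1)$ with
$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le(1-c)U_k+C\zeta_k . \tag{9}$$
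Thus $U_k+C\sum_{l\ge k}\zeta_l$, stopped when $U_k>r_0^2$, is a nonnegative supermartingale.

Suppose $U_k\le r_0^2/4$ at a time so late that $C\sum_{l\ge k}\zeta_l\le r_0^2/4$. By the maximal inequality, $U$ never again exceeds $r_0^2$ with conditional probability at least $1/2$. On that event, summing (9) shows that $\sum U_l<\infty$ almost surely. If $\zeta\equiv0$, the stopped process $(1-c)^{-l}U_l$ is a nonnegative supermartingale, which gives the geometric rate.

**Constant step: reachability.** Fix $R$. We construct an integer $n$, a tolerance $\varsigma>0$ and a rule for choosing moves, with the following property. If $n$ consecutive iterations follow the rule and have $\|\Xi\|\le\varsigma$, then during them the iterates either leave the ball of radius $R$ or reach $\{U\le r_0^2/4\}$.

In setting (a), suppose $U>r_0^2/4$. If some $g_j$ or $\pi_j$ is suboptimal, use the task and pivot of Lemma 3(c). Otherwise use the task and pivot with the largest residual $\|\delta_j^{g_j}(x)\|$. By Lemma 3(a), the exact step lowers $U$ by a fixed positive amount; the prior update does not interfere, because its target actions are also optimal. For small $\varsigma$ the actual step lowers $U$ by at least half that amount, which bounds the number of moves.

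In settings (b) and (c), treat the tasks in the order $i=1,\dots,m$. Stage $i$ uses only task $i$ and ends when $\|\theta^{(i)}-\theta_*^{(i)}\|\le r_1:=r_0/(4m)$. Assume for the moment that the earlier blocks remain accurate. For an accurate block $j\in\mathcal I_i$, the Bellman equation of $\xi_j^*$ gives
$$Q^i_j\le\bar r+\gamma P\hat V+\epsilon_0 .$$
Hence in setting (b), task $i$ is consistent throughout its stage.

We use the potential
$$\Psi_i=\|\theta^{(i)}-\theta_*^{(i)}\|^2+A\|w_i-w_i^*\|^2+A'\sum_{j\ne i}\langle W_j^\top\mathcal R_i,z_0\rangle,$$
omitting the last term in setting (b). There are three kinds of move. In setting (c), the first two skip the prior update.

1. *Task $i$ is consistent and $g_i$ is optimal.* Use the pivot with the largest residual. By Lemma 3(a) and (d), the exact step lowers the first term by at least $3\alpha\kappa^2r_1^2$ and does not raise the others.
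2. *Task $i$ is consistent and $g_i$ is not optimal.* Use the pivot of Lemma 3(d). The second term falls by at least $12A\alpha\epsilon_0^2$, and the third is unchanged.
3. *Condition (5) fails at $s$.* This occurs only in setting (c). Use $x=(s,g_i(s))$ and perform the prior update. The tie rule gives $j=c_i(s)\ne i$ and $Q_j^i(x)=\hat V(s)$, so $\langle\delta_j^{\pi_j}(x),\mathcal R_i\rangle<-\epsilon_0$. The exact step adds
$$2\alpha\langle\delta_j^{\pi_j}(x),\mathcal R_i\rangle\,\big(z-\gamma Pz(\cdot,\pi_j)\big)(x)$$
to $W_j^\top\mathcal R_i$. The last factor has inner product at least $1-\gamma$ with $z_0$. So the third term falls by at least $2A'\alpha(1-\gamma)\epsilon_0$.

On the ball, a step changes each of the two squared distances by a bounded amount. Choosing $A$ large, and then $A'$ larger, makes every prescribed exact step lower $\Psi_i$ by a fixed positive amount. For all small $\varsigma$, the actual steps lower it by at least half that amount. The $m$ stages therefore take at most $n$ moves in total, with $n$ independent of $\varsigma$.

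Now reduce $\varsigma$ so that $n\varsigma\le r_1$. A completed block receives only prior updates with an optimal target policy. By Lemma 3(a), its distance to $\theta_*^{(j)}$ grows by at most $\varsigma$ per move, so by induction it stays below $2r_1$. This justifies the assumed accuracy, and it gives $U\le r_0^2/4$ after the last stage.

**Constant step: conclusion.** Each move has conditional probability at least some $p_0>0$. By (4), for large $k$ the condition $\|\Xi_k\|\le\varsigma$ holds with conditional probability at least $1/2$ on the ball.

Let $\mathcal E_R$ be the event that $\sup_k\|\Theta_k\|>R$ or that $\Theta_k\to\Theta^*$, with the geometric rate in the deterministic case. Reachability and absorption give
$$\mathbb P(\mathcal E_R\mid\mathcal F_k)\ge\tfrac12(p_0/2)^n\quad\text{for all large }k.$$
By Lévy's zero–one law, the left side tends to the indicator of $\mathcal E_R$. Hence $\mathbb P(\mathcal E_R)=1$ for every integer $R$, and boundedness completes the proof. ∎

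*Scope.* For nonlinear approximators, boundedness remains a hypothesis. We do not claim that the exponent $1/p$ is optimal, and the bound on the time before absorption is very large. We leave open whether skipping can be dropped in setting (c).

## IX. A Counterexample

**Theorem 3 (Failure at ties).** *For every $\gamma\in(0,1)$ there is a deterministic finite-horizon problem with one task, an affine approximator on $\mathbb R^2$, uniform $\nu$, $N_k\equiv1$ and a reward parameter $\eta$, for which the following hold under Assumption 3.*

*(i) If $\eta<0$, then almost surely, from every initial point, the iterates are bounded, $D_0>0$ on $L$, and neither $\Theta_k$ nor $E_k$ converges.*

*(ii) If $\eta>0$ is small, Assumption 4 holds. For $\alpha_k\le1/22$ and an open set of initial points, the same failure has probability at least $1-C_\gamma\sum\alpha_k^2$.*

Part (i) shows that the tie hypothesis cannot be deleted from [1]. Part (ii) shows that (3) cannot be deleted from Theorem 2(i). By Theorem 2(ii)(a), the problem in (ii) is solved almost surely with a small constant step.

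*Proof.* **Construction.** There are states $s_0,s_1$, actions $0,\dots,4$ and features $0,\dots,5$. Every action at $s_0$ emits feature 5 and leads to $s_1$. At $s_1$, action $a$ emits feature $a$ and terminates. Up to normalization, the reward is $\eta\mathbf e_0+\mathbf e_5$.

Let $O$ be the rotation of $\mathbb R^2$ by a right angle. With indices modulo 4, put $u_l=O^l(1,0)^\top$ and $b_l=u_l+2u_{l+1}$. For $l=1,\dots,4$, define
$$\xi(s_1,0)=\mathbf e_0,\qquad\xi(s_1,l)=\mathbf e_l+\langle u_l,\theta\rangle\mathbf e_5,\qquad \xi(s_0,a)=\mathbf e_5+\gamma\mathbf e_0+\gamma\sum_{l=1}^4\langle b_l,\theta\rangle\mathbf e_l .$$
For $\eta>0$, Assumption 4 holds with $\theta_*=0$.

Put $r=\|\theta\|_\infty$. When $r>\eta$, the action selected at $s_1$ is some $l\ge1$ with $\langle u_l,\theta\rangle=r$. The loss at $s_0$ is then
$$\gamma^2\big[2+\langle u_l,\theta\rangle^2-2\langle b_l,\theta\rangle+10\|\theta\|^2\big].$$
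The five losses at $s_1$ sum to $2\|\theta\|^2$. With $K=10+2/(5\gamma^2)$, we obtain
$$\nabla E^l(\theta)=\gamma^2(ru_l-b_l+K\theta).$$

**No stationary point with $r>\max(\eta,0)$.** Write $\theta=ru_l+tu_{l+1}$ with $|t|\le r$. For every admissible $l$,
$$\langle O\theta,-\nabla E^l\rangle=\gamma^2\big(2r-t(1-r)\big)\ge\gamma^2r\qquad(r\le2),$$
$$\langle\theta,\nabla E^l\rangle\ge\gamma^2(11r^2-3r)>0\qquad(r>2).$$
In either case the admissible gradients lie in a common open half-plane, so $D_0(\theta)>0$.

**The iterates stay in this region.** Put $r_*=1/(K+1)$ and $a_k=\alpha_k\gamma^2(K+1)$. While $r_k>\eta$,
$$r_{k+1}\ge\langle u_l,\theta_{k+1}\rangle=(1-a_k)r_k+a_kr_*+S_{k+1}-S_k, \tag{10}$$
where $S$ is the martingale with $S_0=0$ and increments $-\alpha_k\langle u_l,M_{k+1}\rangle$.

If $\eta<0$, then (10) holds at all times. The iterates are bounded by Lemma 2, so $S_k$ converges. Applying (10) to $r_k+S_\infty-S_k$ gives $\liminf r_k\ge r_*$.

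Now let $0<\eta<r_*/2$, $\|\theta_0\|<1$ and $r_0>3r_*/4$. With $\alpha_k\le1/22$, every update maps the unit disc into itself, the sample gradients there have norm below 27, and $a_k\le1$. By Doob's inequality, $\sup_k|S_k|\le r_*/4$ with probability at least $1-(108/r_*)^2\sum\alpha_k^2$. On this event, induction in (10) gives $r_k-S_k\ge3r_*/4$. Hence $r_k\ge r_*/2>\eta$ for all $k$.

In both cases $D_0>0$ on $L$, so $E_k$ does not converge, by Theorem 1(ii). If $\Theta_k$ converged, averaging the update over unit windows and using (6) would give $D_0=0$ at the limit. ∎

## Appendix A: Proofs of the Lemmas

### Proof of Lemma 1

Rescaling $y$ by $G$ and time by $G^2$, we may assume $G=1$. Put $e_k=f_{\sigma_k}(y_k)$. Define the *defect* of an index interval $[k,l)$ as $e_l-e_k+(t_l-t_k)D^2$. Defects add over consecutive intervals, and we must bound the defect of $[0,n)$.

**Step 1: a crude bound.** For $k<l$,
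$$e_l-e_k\le t_l-t_k+p\eta. \tag{11}$$
Indeed, let $j$ be the last index in $[k,l)$ with $\sigma_j=\sigma_k$. Then
$$e_{j+1}\le f_{\sigma_k}(y_{j+1})+\eta\le e_k+t_{j+1}-t_k+\eta.$$
The interval $[j+1,l)$ uses fewer selections, so at most $p$ repetitions give (11).

**Step 2: decomposition.** We use induction on $p$. For $p=1$ the defect is at most $\eta$. Let $p\ge2$. If $T\le\eta$, then (11) bounds the defect by $(p+2)\eta$, which suffices. Otherwise put
$$\tau=T^{1-1/p}\eta^{1/p}\in[\eta,T].$$

Cut $[0,n)$ from left to right into maximal *segments* that use at most $p-1$ selections. By maximality, any two consecutive segments together use all $p$ selections. Group the segments in fours, allowing an incomplete final group. Call a complete group *short* if its duration is at most $\tau$.

**Step 3: between short groups.** Let a short group begin at $k$. Given any two of the $p$ selections, $\sigma$ and $\sigma'$, the first two segments contain $\sigma$ and the last two contain $\sigma'$. By (11) and the 1-Lipschitz property,
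$$f_{\sigma'}(y_k)\le f_\sigma(y_k)+3\tau+p\eta .$$
So all $p$ values $f_\sigma(y_k)$ lie within $(p+3)\tau$ of $e_k$.

Let $k$ and $k'$ be the starting indices of the first and last short groups, and suppose $k<k'$. Let $\bar f$ be the time average of the functions $f_{\sigma_j}$ over $[k,k')$. Then $y_{k'}-y_k=-(t_{k'}-t_k)\nabla\bar f$ and $\|\nabla\bar f\|\ge D$. Therefore
$$e_{k'}-e_k\le\bar f(y_{k'})-\bar f(y_k)+2(p+3)\tau\le-(t_{k'}-t_k)D^2+2(p+3)\tau .$$
Thus $[k,k')$ has defect at most $2(p+3)\tau$. If there are fewer than two short groups, take this interval to be empty.

**Step 4: the remaining segments.** Outside $[k,k')$ lie at most $T/\tau+2$ groups, and so $B\le12T/\tau$ segments. Passing to a subinterval can only increase the distance $D$, so the induction hypothesis bounds the defect of each segment. By Hölder's inequality, their total defect is at most
$$34^{p-2}\Big[T\,(B\eta/T)^{1/(p-1)}+B\eta\Big]\le24\cdot34^{p-2}\tau .$$
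Here we used $T(\eta/\tau)^{1/(p-1)}=\tau$ and $\eta\le\tau$. Finally, $24\cdot34^{p-2}+2(p+3)\le34^{p-1}$. ∎

### Proof of Lemma 2

**Step 1: noise.** For one block, the sampled gradient is $2\hat B^\top\hat\delta$. Here $\hat\delta$ is an average of $N_k$ independent residuals and $\hat B$ is its Jacobian. Their means $\delta$ and $B$ give the exact gradient $2B^\top\delta$. We have $\|\hat B\|_F\le2Z$ and
$$\hat B^\top\hat\delta-B^\top\delta=\hat B^\top(\hat\delta-\delta)+(\hat B-B)^\top\delta .$$
The variance formula for an average now gives (4).

**Step 2: an invariant convex set.** Let $\Pi_1,\dots,\Pi_q$ be orthogonal projections onto affine hyperplanes with unit normals $n_1,\dots,n_q$. We show that some nonempty compact convex set $\mathcal K$ satisfies $\Pi_l\mathcal K\subseteq\mathcal K$ for all $l$. This is a uniform form of the theorem of [10], [11], and the contraction estimate goes back to [12].

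For a finite word $\omega$, let $\Pi_\omega$ be the corresponding composition, $T_\omega$ its linear part, and $F_\omega$ the span of its normals. The map $T_\omega$ preserves $F_\omega$ and fixes $F_\omega^\perp$ pointwise, and $\Pi_\omega0\in F_\omega$. Write $y_F$ for the orthogonal projection of $y$ onto $F$. We prove by induction on $r$ that, for all words with $\dim F_\omega\le r$,
$$\|y\|^2-\|T_\omega y\|^2\ge c_r\|y_{F_\omega}\|^2,\qquad\|\Pi_\omega0\|\le C_r, \tag{12}$$
with constants $c_r\in(0,1]$ and $C_r<\infty$. The case $r=0$ is trivial.

Let $\dim F_\omega=r$. In order of application, cut $\omega$ into minimal subwords that span $F_\omega$, followed by a remainder of smaller span. Each minimal subword is a word $\omega'$ with $\dim F_{\omega'}=r-1$, followed by one letter $l$.

Put $\epsilon^2=\|y\|^2-\|T_lT_{\omega'}y\|^2$. Then $\|y_{F_{\omega'}}\|\le\epsilon/\sqrt{c_{r-1}}$ and $|\langle n_l,T_{\omega'}y\rangle|\le\epsilon$. Since $\|y-T_{\omega'}y\|\le2\|y_{F_{\omega'}}\|$, we also have $|\langle n_l,y\rangle|\le C\epsilon$. There are finitely many pairs $(F_{\omega'},n_l)$, so $\|y_{F_\omega}\|\le C'\epsilon$ uniformly. This proves the first inequality in (12) for minimal subwords. It follows for $\omega$ because the later factors are nonexpansive.

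Each minimal subword thus contracts $F_\omega$ by the factor $\sqrt{1-c_r}$, and it moves $0$ by at most $C_{r-1}+\max_l\|\Pi_l0\|$. Summing a geometric series, and adding $C_{r-1}$ for the remainder, proves the second inequality. We take $\mathcal K$ to be the closed convex hull of all points $\Pi_\omega0$.

**Step 3: boundedness.** By (2), the expected loss given $\mathcal F_k$ and the move has the form $\sum_l\beta_lu_l(\Theta)^2$. The weights $\beta_l$ are nonnegative, and the $u_l$ belong to a finite family of affine functions that does not depend on $k$ or $N_k$. At most two blocks are updated and $\|\hat B\|_F\le2Z$, so comparing the traces of the Hessians gives $\sum_l\beta_l\|\nabla u_l\|^2\le8Z^2$.

For each nonconstant $u_l$, let $\Pi_l$ be the projection onto $\{u_l=0\}$. The conditional mean of $\Theta_{k+1}$ is
$$\Big(1-\sum_l\lambda_l\Big)\Theta_k+\sum_l\lambda_l\Pi_l\Theta_k,\qquad\lambda_l=2\alpha_k\beta_l\|\nabla u_l\|^2 .$$
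When $16Z^2\alpha_k\le1$, this is a convex combination of nonexpansive maps that preserve $\mathcal K$. It therefore does not increase the distance to $\mathcal K$. The conditional variance of $\Theta_{k+1}$ is bounded by the right side of (4). Hence $X_k=\operatorname{dist}(\Theta_k,\mathcal K)^2$ satisfies
$$\mathbb E[1+X_{k+1}\mid\mathcal F_k]\le(1+C\alpha_k^2\zeta_k)(1+X_k)$$
for large $k$. As in [23], dividing by the convergent product $\prod_{l<k}(1+C\alpha_l^2\zeta_l)$ gives a nonnegative supermartingale, which is almost surely bounded. ∎

### Proof of Lemma 3

**Part (a).** The policy $b$ agrees with some optimal policy at the successors of $x$. By Assumption 4, the residual $\delta=\delta_j^b(x)$ therefore vanishes at $\theta_*^{(j)}$. So $\delta=B(\theta^{(j)}-\theta_*^{(j)})$ with $\|B\|\le2Z$. The squared distance changes by
$$-4\alpha\|\delta\|^2+4\alpha^2\|B^\top\delta\|^2\le-3\alpha\|\delta\|^2 .$$

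With $F=\xi_j-\xi_j^*$, we also have $\delta=(\gamma PF(\cdot,b)-F)(x)$. If $b$ is optimal everywhere and $x$ maximizes $\|F\|$, then $\|\delta\|\ge(1-\gamma)\max_x\|F(x)\|$. Injectivity now provides $\kappa$.

**Part (b).** Suppose all errors at $s$ are smaller than $\Delta/2$. Since $\langle\xi_l^*,\mathcal R_j\rangle\le Q_j^*$, every suboptimal action $a$ has $Q_l^j(s,a)<V_j^*(s)-\Delta/2$ for all $l$. An optimal action $a^*$ has $Q^j_j(s,a^*)>V_j^*(s)-\Delta/2$. So no suboptimal action is selected. For $\pi_j$, the argument involves only block $j$.

**Part (c).** By (b), some block $l$ has error at least $\Delta/2$ at level $h$. The pivots of level at least $h$ lead only to higher levels, where $g_l$ is optimal. Apply the last estimate of (a) at the pivot that has the largest error among them.

**Part (d).** Drop the index $i$. Put $q=Q_i^i$, $\chi=q-Q^*$ and $X=\|\chi\|_\infty$. Define
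$$\delta=\bar r+\gamma Pv-q,\qquad u=\chi-\gamma P\chi(\cdot,g).$$
The optimality equation gives
$$\delta=-u-\gamma P[V^*-Q^*(\cdot,g)]\le-u, \tag{13}$$
with equality if $g$ is optimal. The step at $x$ adds $2\alpha\delta(x)(z-\gamma Pz(\cdot,g))(x)$ to $w$. It therefore changes $\|w-w^*\|^2$ by at most
$$4\alpha\,\delta(x)u(x)+\alpha(1-\gamma)\delta(x)^2. \tag{14}$$
If $g$ is optimal, (14) is nonpositive. Suppose from now on that $g$ is not optimal and that (5) holds.

*The error $X$ is large.* Let $X_+=\max_s(\hat V-V^*)^+$. At each state, either $\hat V(s)=v(s)\le Q^*(s,g(s))+X$, or (5) gives $\hat V(s)\le Q^*(s,g(s))+\gamma X_++\epsilon_0$. It follows that $X_+\le X+\epsilon_0/(1-\gamma)$, and hence
$$V^*-X\le\hat V\le Q^*(\cdot,g)+X+\frac{\epsilon_0}{1-\gamma}.$$
At a state where $g$ is suboptimal, this gives $\Delta\le2X+\epsilon_0/(1-\gamma)$. By the definition of $\epsilon_0$,
$$\vartheta:=\tfrac14(1-\gamma)^2X\ge2\epsilon_0 .$$

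*Case 1: $\delta(x)\ge\vartheta$ for some $x$.* By (13), expression (14) is at most $-3\alpha\vartheta^2\le-12\alpha\epsilon_0^2$.

*Case 2: $\delta<\vartheta$ everywhere.* Then
$$q\ge\bar r+\gamma Pv-\vartheta. \tag{15}$$
Subtract (15) at $(s,g(s))$ from (5). Since $\hat V\ge v$, we obtain
$$\|\hat V-v\|_\infty\le\frac{\vartheta+\epsilon_0}{1-\gamma}\le\frac{3\vartheta}{2(1-\gamma)} .$$
Let $X_-=\max_s(V^*-v)^+$. By (15), $\chi\ge-\gamma X_--\vartheta$. Evaluating this at optimal actions gives $\hat V\ge V^*-\gamma X_--\vartheta$. Consequently
$$X_-\le\frac{\vartheta+\|\hat V-v\|_\infty}{1-\gamma}\le\frac{5\vartheta}{2(1-\gamma)^2}=\frac58X,$$
and so $\chi\ge-7X/8$.

The norm $X$ is therefore attained at a pivot $x$ with $\chi(x)=X$. There $u(x)\ge(1-\gamma)X$, and by (13),
$$(1-\gamma)X\le-\delta(x)=X+\gamma P(V^*-v)(x)\le2X .$$
Expression (14) is thus at most $-2\alpha(1-\gamma)X|\delta(x)|\le-2\alpha(1-\gamma)^2X^2\le-12\alpha\epsilon_0^2$. ∎
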